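# Query-optimal quantum estimation of the marginal likelihood of Gaussian processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training a Gaussian process (GP) requires its log marginal likelihood (LML). Existing quantum algorithms for this quantity rely on a sparse, low-rank or well-conditioned covariance matrix. We remove these conditions, given quantum query access to the $n$ training points. For any kernel with $k(x,x)\le1$, noise variance $0<\sigma^2\le1$, and a data-fit term of at most $2n$, we estimate the LML per point to within $\epsilon$ using $O(\min\{n,\sqrt{n/\epsilon}/\sigma\})$ queries. A lower bound for the linear kernel matches this up to a constant, jointly in all three parameters. The dependence on precision is quadratically better than that of amplitude estimation, and comes from encoding the answer in a geometric phase. For kernels with efficiently preparable feature states, explicit circuits attain the bound up to logarithmic factors.

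---

A Gaussian process describes an unknown function through a kernel, which specifies how its values at different inputs are correlated [1]. The kernel is usually learned from data, by comparing the marginal likelihoods of candidate models. Each comparison involves the determinant and the inverse of a matrix with one row per training point.

Zhao, Fitzsimons, Osborne, Roberts and Fitzsimons [2] estimated the LML on a quantum computer by sampling eigenvalues and solving a linear system. Their runtime is polylogarithmic in $n$ for sparse, well-conditioned matrices whose nonzero entries can be located by an oracle. Luongo and Shao [3] reduced the cost of precision $\epsilon$ in the log determinant to nearly $1/\epsilon$, using singular value transformation [4] and amplitude estimation. Later work treated gradients of the LML [5], classical algorithms and hardness [6], and the optimal dependence on sparsity [7].

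The structural assumptions are a serious restriction. Lowe, Kim and Bondesan [8] proved that, for bounded kernels and i.i.d. inputs, the sparsity and the condition number generically grow linearly in $n$. Algorithms whose cost is proportional to either quantity are then no longer sublinear. Here we determine the query complexity of the LML when no such structure is available.

We first fix the model and state the results. We then give a procedure that writes a function of the data into a phase, and apply it to the penalty and data-fit terms in turn. Next we describe explicit circuits and count their cost. We end with lower bounds and the limits of the approach.

Let $D=(D_1,\dots,D_n)$ be the training set. The records $D_i=(x_i,y_i)$ come from a known finite set and are encoded as bit strings. The real kernel $k$ is known, and $K_{ij}=k(x_i,x_j)$. Throughout, $k(x,x)\le1$ and $0<\sigma\le1$, which any bounded kernel satisfies after rescaling the outputs. With zero prior mean,

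$$
\mathrm{LML}=-\tfrac12\Gamma-\tfrac12Q-\tfrac n2\log(2\pi\sigma^2),
$$

where the penalty and the data fit are

$$
\Gamma=\log\det(I+K/\sigma^2),\qquad Q=\mathbf y^T(K+\sigma^2I)^{-1}\mathbf y .
$$

If the labels are drawn from the model, $Q$ is chi-squared with $n$ degrees of freedom, so $Q\le2n$ with probability $1-e^{-\Omega(n)}$. For arbitrary labels in $[-1,1]$ we have $Q\le n/\sigma^2$.

A query is the map $|i\rangle|b\rangle\mapsto|i\rangle|b\oplus D_i\rangle$. No preprocessed information about $K$ is supplied. All estimates are required to succeed with probability at least $2/3$, and $\tilde O$ hides polylogarithmic factors.

Classically, Cholesky factorisation evaluates the LML in $O(n^3)$ operations. Even an error of order $\sqrt n$ needs $\Omega(n)$ classical queries, since the case $K=0$ contains approximate counting. For quantum algorithms, the cost of estimating $\Gamma/n$ to within $\epsilon$ for an arbitrary kernel is as follows.

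| Method | Queries |
|---|---|
| Eigenvalue sampling [2] | $\tilde O(n/(\sigma^2\epsilon^3))$ |
| Block-encoding of $K$ and amplitude estimation [3] | $\tilde O(n/(\sigma^2\epsilon))$ |
| The same tools applied to the feature matrix | $\tilde O(\sqrt n/(\sigma\epsilon))$ |
| This work | $O(\sqrt n/(\sigma\sqrt\epsilon))$ |

The third row is the best general bound that we can extract from earlier techniques, and parallels the $\tilde O(\sqrt n/\epsilon)$ estimators of entropy [9]. At constant $\sigma$ it offers no saving over reading all the data once $\epsilon\le n^{-1/2}$, which is the scale of the statistical fluctuations of $\mathrm{LML}/n$. Our bound at that precision is $O(n^{3/4})$.

**Theorem 1.** *Let $1\le\Delta\le L$. Under the promise $\min\{n,\Gamma\}\le L$, the penalty $\Gamma$ can be estimated to within $\Delta$ with $O(\sqrt{nL/\Delta}/\sigma)$ queries. The same holds for $Q$ under the promise $Q\le L$. In particular, if $Q\le2n$ and $0<\epsilon\le1$, then $\mathrm{LML}/n$ can be estimated to within $\epsilon$ with*

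$$
O\big(\min\{n,\ \sqrt{n/\epsilon}/\sigma\}\big)
$$

*queries.*

Theorem 1 does not bound the number of gates. The next result does.

**Theorem 2.** *Suppose that $k(x,x')=\langle\phi(x)|\phi(x')\rangle$, where $|x\rangle|0\rangle\mapsto|x\rangle|\phi(x)\rangle$ takes at most $T_\phi$ gates, and that records are fixed-point strings of at most $T_\phi$ bits. Then $\Gamma$ can be estimated to within $\epsilon n$, and $Q\le L$ to within $\epsilon L$, by explicit circuits with $q=\tilde O(\sqrt{n/\epsilon}/\sigma)$ queries, depth $\tilde O(qT_\phi)$ and $\tilde O(qT_\phi/\epsilon)$ gates. If random-access swaps count as gates, $\tilde O(qT_\phi/\sqrt\epsilon)$ gates suffice with the same number of queries.*

**Theorem 3.** *Let $n\ge2$ and $0<\sigma\le1$. For suitable finite sets of records:*

*(a) For the linear kernel on the unit ball of $\mathbb R^n$ and $0<\epsilon\le1/5$, estimating $\mathrm{LML}/n$ to within $\epsilon$ under the promise $Q\le2n$ requires $\Omega(\min\{n,\sqrt{n/\epsilon}/\sigma\})$ queries.*

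*(b) For the squared exponential kernel on the real line and $1/n\le\epsilon\le c/\log^9n$, where $c>0$ is an absolute constant, estimating $\Gamma/n$ to within $\epsilon$ requires $\Omega(\sqrt{n/\epsilon}/\log^9n)$ queries.*

The closest precedent for the $1/\sqrt\epsilon$ scaling is due to van Apeldoorn, Gribling and Nieuwboer [10], who sum $n$ nonnegative numbers to relative error $\epsilon$ with $O(\sqrt{n/\epsilon})$ queries. This is the case of diagonal $K$. Their method separates large summands from small ones, whereas here all the points interact.

Our starting point is that a coherent state moved around a loop gains a phase proportional to the enclosed area, as in trapped-ion gates [11]. We arrange for the query cost to be proportional to the perimeter. Geometric phases were used for quantum counting in [12], at cost $\epsilon^{-3/2}$.

We use the state conversion theorem of Lee, Mittal, Reichardt, Špalek and Szegedy [13]. Consider matrices indexed by the finitely many training sets that satisfy the promise. Let $J$ be the all-ones matrix, $\circ$ the entrywise product, and $D\ominus D'=\{i:D_i\ne D'_i\}$. For $X$ with zero diagonal, let $\gamma(X)$ be the minimum of

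$$
\max_D\Big(\sum_i\|a_{D,i}\|^2\Big)^{1/2}\max_D\Big(\sum_i\|b_{D,i}\|^2\Big)^{1/2}
$$

over vectors with $X(D,D')=\sum_{i\in D\ominus D'}\langle a_{D,i},b_{D',i}\rangle$. This is a norm, and $\gamma(X^\dagger)=\gamma(X)$. Taking tensor products shows that $\gamma(X\circ G)\le\gamma(X)$ for every Gram matrix $G$ of unit vectors. By Theorem 4.1 of [13], states with Gram matrix $G$ can be prepared to any constant accuracy with $O(1+\gamma(G-J))$ queries.

Say that a real function $F$ of the data has a *representation of size $(S,C)$* if there are vectors $w_D,g_{D,i}$ in a real Hilbert space and a matrix $E$ such that

$$
\tfrac12\|w_D-w_{D'}\|^2+\tfrac12\big[F(D)-F(D')\big]
=\sum_{i\in D\ominus D'}\langle g_{D,i},w_D-w_{D'}\rangle+E(D,D'), \tag{1}
$$

with $\sum_i\|g_{D,i}\|^2\le S$ for all $D$ and $\gamma(E)\le C$. Sizes add when functions are added, by taking direct sums. For $t\ge0$, scaling the vectors by $\sqrt t$ gives $tF$ a representation of size $(tS,tC)$.

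**Lemma 1.** *If $F$ has a representation of size $(S,C)$, then $G_F(D,D')=e^{\mathrm i[F(D')-F(D)]}$ satisfies $\gamma(G_F-J)\le6\sqrt{nS}+4C$.*

*Proof.* There are finitely many vectors, so we may assume that the space has finite dimension. Let $\xi$ be a standard Gaussian vector in it. For $\tau,\theta\in[0,1]$ define unit vectors in $L^2(\xi)$ by

$$
c_D=\exp\big(\mathrm i\sqrt\tau\langle\xi,w_D\rangle+\mathrm i\theta F(D)\big).
$$

Their Gram matrix is

$$
G(D,D')=\exp\Big(-\tfrac\tau2\|w_D-w_{D'}\|^2-\mathrm i\theta[F(D)-F(D')]\Big).
$$

Write $B(D,D')$ for the left side of (1). Then

$$
\partial_\tau G=-\tfrac12(B+B^T)\circ G,\qquad \partial_\theta G=-\mathrm i(B-B^T)\circ G. \tag{2}
$$

Gaussian integration by parts gives, for every vector $g$,

$$
\mathbb E\big[\langle\xi,g\rangle\,\overline{c_D}\,c_{D'}\big]
=-\mathrm i\sqrt\tau\,\langle g,w_D-w_{D'}\rangle\,G(D,D').
$$

Up to a constant phase, the sum in (1) multiplied by $G(D,D')$ is therefore factorised by

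$$
a_{D,i}=\tau^{-1/2}\langle\xi,g_{D,i}\rangle c_D,\qquad b_{D',i}=c_{D'} .
$$

These vectors have norms $\|g_{D,i}\|/\sqrt\tau$ and $1$. Hence $\gamma(B\circ G)\le\sqrt{nS/\tau}+C$ for $\tau>0$. The same bound holds for the adjoint $B^T\circ G$.

Now integrate (2) along $(\tau,\theta)=(0,0)\to(1,0)\to(1,1)\to(0,1)$, which leads from $J$ to $G_F$. The first and last legs each contribute at most $2\sqrt{nS}+C$. The middle leg contributes at most $2\sqrt{nS}+2C$. ∎

We first construct a representation of the penalty term. Fix real feature vectors $\phi(x)$ with inner products $k(x,x')$, and let $\Phi$ have columns $\phi_i=\phi(x_i)$. For $z\ge\sigma^2$ put

$$
V=\begin{pmatrix}\Phi\\ \sqrt z\,I\end{pmatrix},\qquad R=(K+zI)^{-1},\qquad P=KR=I-zR,\qquad W=VR .
$$

Then $V^TV=R^{-1}$ and $V^TW=I$. The $i$th column $v_i$ of $V$ depends on the data only through $D_i$, and $\|v_i\|^2\le1+z$. Primes denote the same objects for $D'$, and matrices carry the Frobenius inner product.

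Integrating eigenvalue by eigenvalue gives $\Gamma=\int_{\sigma^2}^\infty z^{-1}\operatorname{Tr}P\,dz$. Since $u/(1+u)\le\log(1+u)\le u$ and $\operatorname{Tr}K\le n$, the promise implies

$$
\operatorname{Tr}P\le\min\{n,\Gamma\}\le L,\qquad \Gamma\le\min\{\Gamma,n/\sigma^2\}\le L/\sigma^2. \tag{3}
$$

Because $\|W\|^2=\operatorname{Tr}R$,

$$
\tfrac12\|W-W'\|^2+\tfrac12(\operatorname{Tr}R-\operatorname{Tr}R')
=\langle W,W-W'\rangle=\sum_iv_i^T(W-W')Re_i. \tag{4}
$$

If $D_i=D_i'$, then $v_i^TW=v_i^TW'=e_i^T$, and the $i$th term vanishes. In the remaining terms substitute $R=(I-P)/z$. Since $v_i^TWe_i=1=v_i'^{\,T}W'e_i$,

$$
v_i^T(W-W')e_i=(v_i'-v_i)^TW'e_i=\langle\phi_i'-\phi_i,\Phi'R'e_i\rangle .
$$

The right side of (4) thus equals $\sum_{i\in D\ominus D'}\langle g_i(z),W-W'\rangle+E_z(D,D')$, where

$$
g_i(z)=-\frac{v_i(Pe_i)^T}{z},\qquad
E_z(D,D')=\frac1z\sum_{i\in D\ominus D'}\langle\phi_i'-\phi_i,\Phi'R'e_i\rangle .
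$$

Let $w_D$ be the matrix-valued function

$$
z\longmapsto W-\begin{pmatrix}0\\ I/\sqrt z\end{pmatrix}=\begin{pmatrix}\Phi R\\ -P/\sqrt z\end{pmatrix}
$$

on $[\sigma^2,\infty)$. Its squared norm at $z$ is $\operatorname{Tr}P/z$, so it is square integrable. The subtracted matrix cancels in $w_D-w_{D'}$. Also $\operatorname{Tr}R-\operatorname{Tr}R'=-(\operatorname{Tr}P-\operatorname{Tr}P')/z$. Integrating (4) over $z$ therefore gives (1) for $F=-\Gamma$.

It remains to bound the size. By (3) and $P^2\preceq P$,

$$
\int_{\sigma^2}^\infty\sum_i\|g_i(z)\|^2dz\le\int_{\sigma^2}^\infty\frac{1+z}{z^2}\operatorname{Tr}P\,dz\le\frac L{\sigma^2}+\Gamma\le\frac{2L}{\sigma^2}.
$$

Split $zE_z$ into two sums. In one, pair $\phi_i$ with $\Phi'R'e_i$. In the other, pair the scalar $1$ with the scalar $\langle\phi_i',\Phi'R'e_i\rangle$. As $\|\Phi R\|^2=\operatorname{Tr}(PR)\le L/z$, we get $\gamma(E_z)\le2\sqrt{nL}\,z^{-3/2}$. After integration, $-\Gamma$ has a representation of size

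$$
\big(2L/\sigma^2,\ 4\sqrt{nL}/\sigma\big). \tag{5}
$$

The data-fit term is simpler. Set $z=\sigma^2$, and let $\alpha=R\mathbf y$, $w_D=V\alpha$ and $g_{D,i}=\alpha_iv_i$. Then $\|w_D\|^2=Q$ and $\langle v_i,w_D\rangle=y_i$. In particular, $v_i$ is orthogonal to $w_D-w_{D'}$ whenever $D_i=D'_i$. For $F=Q$, the left side of (1) is therefore

$$
\langle w_D,w_D-w_{D'}\rangle=\sum_{i\in D\ominus D'}\langle g_{D,i},w_D-w_{D'}\rangle .
$$

Moreover $\sum_i\|g_{D,i}\|^2\le2\|\alpha\|^2\le2Q/\sigma^2$. So $Q$ has a representation of size $(2L/\sigma^2,0)$, which is within (5).

*Proof of Theorem 1.* Let $F$ be $-\Gamma$ or $Q$. Choose $\eta>0$ with $\eta\Delta\le1$ and $\eta|F|\le1$ on the promise set, and let $T=\lceil2\pi/(\eta\Delta)\rceil$. The states

$$
\frac1{\sqrt T}\sum_{j=0}^{T-1}e^{\mathrm ij\eta F(D)}|j\rangle \tag{6}
$$

have Gram matrix $T^{-1}\sum_jG_{j\eta F}$, with $0\le j\eta\le2\pi/\Delta$. By Lemma 1, (5) and the triangle inequality, they can be prepared to error $1/100$ with

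$$
O\Big(\frac{\sqrt{nL}}{\sigma\sqrt\Delta}+\frac{\sqrt{nL}}{\sigma\Delta}\Big)=O\Big(\frac{\sqrt{nL/\Delta}}{\sigma}\Big)
$$

queries. Measuring (6) in the Fourier basis returns $F$ to within $2\pi/(T\eta)\le\Delta$ with probability at least $8/\pi^2$. The median of a constant number of runs makes the failure probability smaller than $1/6$. For the LML, estimate both terms with $L=2n$ and $\Delta=\epsilon n$. If $\epsilon<1/n$, or if the bound exceeds $n$, read all the data instead. ∎

For training, several models can share their queries.

**Corollary.** *Consider $M$ models, each with $k(x,x)\le1$, noise variance in $[\sigma^2,1]$ and $Q\le2n$. All their values of $\mathrm{LML}/n$ can be estimated simultaneously to within $\epsilon\le1$ with $O(\sqrt{nM\log(2M)/\epsilon}/\sigma)$ queries.*

*Proof.* Prepare, in one conversion, $O(\log 2M)$ copies of (6) for each term of each model, and take medians. If there are $r$ registers in total, the Gram matrix is an average of matrices $G_F$, with sizes at most $2\pi r/\Delta$ times (5). For $r\le\Delta=\epsilon n$, Lemma 1 gives $O(\sqrt{nr/\epsilon}/\sigma)$ queries. For larger $r$, this bound allows us to read all the data. ∎

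We now realise the loop by a circuit, under the assumptions of Theorem 2. The construction combines spectral gap amplification [14] with the traversal of a path of eigenstates [15]. A *test* of a projector coherently flips a flag qubit on its range. We need two standard consequences of singular value transformation [4], each valid to error $\delta$.

(A) If a sum of $m$ projectors has no eigenvalue in $(0,\lambda)$, its kernel can be tested using $O(\sqrt{m/\lambda}\log(1/\delta))$ tests of a projector selected by an index register. This is singular value thresholding of the stacked projectors divided by $\sqrt m$.

(B) Let $\psi,\psi'$ be unit vectors in the ranges of projectors $Z,Z'$, with $Z'\psi=a\psi'$, $Z\psi'=\bar a\psi$ and $|a|\ge1/2$. Then $O(\log(1/\delta))$ tests of $Z$ and $Z'$ map $\psi$ to $(a/|a|)\psi'$. This is singular vector transformation of $Z'Z$.

The saving comes from the fact that many copies of a state can be tested with as few queries as one copy. A related saving in state preparation was obtained by Hamoudi [16] with a different method.

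**Lemma 2.** *Let $\Pi$ project onto the span of the ranges of projectors $\Pi_1,\dots,\Pi_n$, and suppose that $\sum_i\Pi_i\succeq\lambda\Pi$ with $\lambda>0$. For every $N$, the operator*

$$
H=\sum_i\big[I-(I-\Pi_i)^{\otimes N}\big]
$$

*has kernel projector $(I-\Pi)^{\otimes N}$ and no eigenvalue in $(0,\lambda)$.*

*Proof.* Each $\Pi_i$ commutes with $\Pi$. So $H$ preserves the $2^N$ sectors defined by the value of $\Pi$ in each register, and it vanishes on the all-zero sector. In any other sector, choose a register in which $\Pi=1$. The $i$th term of $H$ dominates $\Pi_i$ acting on that register. Summing over $i$ gives $H\succeq\lambda$ on the sector. ∎

*Proof of Theorem 2.* Define $V$ and $R$ as before, using the given feature states. We first estimate

$$
F=\operatorname{Tr}(Y^TRY)\in[0,1]
$$

in two cases. For $Y=\mathbf y/\sqrt L$ and $z=\sigma^2$, it is $Q/L$. For $Y=\sqrt{z/n}\,I$ and $z\ge\sigma^2$, it is $F_z=z\operatorname{Tr}R/n$. In both cases, row $i$ of $Y$ is determined by $(i,D_i)$ and has at most one nonzero entry.

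Regard $VRY$ as a vector $w$. Then $\|w\|^2=F$ and $\langle v_i\otimes e_j,w\rangle=Y_{ij}$, so $Y_{ij}^2\le1+z$. Adjoin a new orthogonal basis state $|*\rangle$. For complex $|\zeta|\le1$ define

$$
\psi_\zeta=\frac{|*\rangle+\zeta w}{\sqrt{1+|\zeta|^2F}},\qquad
u_{ij}=v_i\otimes e_j-\bar\zeta\,Y_{ij}|*\rangle .
$$

The $u_{ij}$ have Gram matrix at least $zI$ and squared norms at most $2(1+z)$. For fixed $i$ they are mutually orthogonal. Let $\Pi_i$ project onto their span. The nonzero eigenvalues of $\sum_i\Pi_i$ are those of the Gram matrix of the normalised $u_{ij}$. Lemma 2 therefore applies with $\lambda=z/(2+2z)\ge\sigma^2/4$. Call the resulting kernel projector $Z_\zeta$.

Every $\psi_\zeta$ lies in the span of $|*\rangle$ and the $v_i\otimes e_j$, a space that does not depend on $\zeta$. Within it, the $u_{ij}$ span exactly the hyperplane orthogonal to $\psi_\zeta$. Consequently

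$$
Z_{\zeta'}\psi_\zeta^{\otimes N}=\langle\psi_{\zeta'},\psi_\zeta\rangle^N\psi_{\zeta'}^{\otimes N},\qquad
\langle\psi_{\zeta'},\psi_\zeta\rangle=\frac{1+\bar\zeta'\zeta F}{\sqrt{(1+|\zeta|^2F)(1+|\zeta'|^2F)}}. \tag{7}
$$

In the last fraction, the squared moduli of the denominator and numerator differ by $F|\zeta-\zeta'|^2$. Hence $|\langle\psi_{\zeta'},\psi_\zeta\rangle|^2\ge1-|\zeta-\zeta'|^2$.

Let $m=\lceil9/\sqrt\epsilon\rceil$, $h=2\pi/m$ and $N\le1/\epsilon$. Then $Nh^2<1/2$, so (B) can move $\psi_\zeta^{\otimes N}$ through any step of length at most $h$. The procedure is as follows.

*Step 1.* Prepare $N$ registers in the state $|*\rangle=\psi_0$, and a qubit in the state $|+\rangle$. This qubit controls Steps 2–4.

*Step 2.* Move $\zeta$ from $0$ to $1$ along the real axis in $m$ equal steps. The overlaps (7) are positive, so no phase arises.

*Step 3.* Move $\zeta$ once around the unit circle in $m$ steps of angle $h$. By (7), this produces the phase $e^{-\mathrm iN\Theta}$, where

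$$
\Theta=m\arg(1+Fe^{\mathrm ih}).
$$

*Step 4.* Move $\zeta$ back to $0$ along the real axis. The registers return to $|*\rangle$.

*Step 5.* Measure one of the two equatorial Pauli observables on the control qubit, to sample the real or imaginary part of $e^{-\mathrm iN\Theta}$.

For $F\in[0,1]$ we have $\Theta\in[0,\pi]$ and

$$
\frac{d\Theta}{dF}=\frac{m\sin h}{|1+Fe^{\mathrm ih}|^2}\ge1 .
$$

Kitaev's phase estimation [17] uses logarithmically many runs for each power of two $N\le1/\epsilon$. It determines $\Theta$, and hence $F$, to within $O(\epsilon)$.

We next count resources. Given $(i,D_i)$, a rotation among three branches and one controlled feature circuit map $|0\rangle|j\rangle$ to $u_{ij}/\|u_{ij}\|$. So $\Pi_i$ can be tested with $\tilde O(T_\phi)$ gates. To test the $i$th term of $H$, we query $D_i$, copy it to all $N$ registers, test them in parallel, take the OR of the flags, and uncompute. This uses two queries, $\tilde O(NT_\phi)$ gates and depth $\tilde O(T_\phi)$. With random-access swaps we can instead apply (A) to the $N$ commuting copies of $\Pi_i$, using two queries and $\tilde O(\sqrt N\,T_\phi)$ gates.

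By (A), a test of $Z_\zeta$ needs $\tilde O(\sqrt n/\sigma)$ such term tests. A run consists of $3m=O(1/\sqrt\epsilon)$ moves. Errors add, so inverse-polynomial accuracy in each subroutine suffices. This gives the stated costs for $F$, and hence for $Q$.

For the penalty, use

$$
\Gamma/n=\int_{\sigma^2}^\infty(1-F_z)\,\frac{dz}z .
$$

Since $0\le1-F_z\le1/z$, the range $z\ge1/\epsilon$ contributes at most $\epsilon$. Cover the rest by logarithmically many intervals $[a,2a]$. The integrand is the average of $\mu/(z(\mu+z))$ over the eigenvalues $\mu$ of $K$. It is therefore analytic and bounded by $1/|z|$ for $\operatorname{Re}z>0$. Gauss–Legendre quadrature on each interval converges geometrically at a uniform rate, and its weights, including the factor $1/z$, are positive and sum to at most one. So it suffices to estimate polylogarithmically many $F_z$, each to accuracy $\epsilon$ divided by a logarithmic factor. ∎

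We turn to optimality. The first lower bound uses inputs at the vertices of a simplex, where removing a single point changes the data fit by a constant factor.

*Proof of Theorem 3(a).* Put

$$
r=\min\{\lfloor\sigma^{-2}\rfloor,\lfloor n/2\rfloor\},\qquad
b=\min\{\lfloor1/(5\epsilon)\rfloor,\lfloor n/(2r)\rfloor\},\qquad t=br .
$$

Then $t\le n/2$ and $t=\Omega(\min\{n,1/(\epsilon\sigma^2)\})$. In each of $b$ orthogonal copies of $\mathbb R^r$, take the $r$ points $e_j-\mathbf 1/r$. Give every point the label $y$, where $ty^2/\sigma^2=2n$. We treat these records as $t$ distinct symbols, and call the record $(0,0)$ blank. A *full* training set contains each symbol once, in any positions, and is blank elsewhere. A *deficient* set has one symbol replaced by a blank.

The Gram matrix of a complete simplex annihilates $\mathbf 1$, so that simplex contributes $ry^2/\sigma^2=2n/b$ to $Q$. With one vertex missing, $\mathbf 1$ has eigenvalue $1/r\ge\sigma^2$, and the contribution becomes

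$$
\frac{(r-1)y^2}{\sigma^2+1/r}\le\frac nb .
$$

Blanking a record cannot increase $\Gamma=\log\det(I+\sigma^{-2}\sum_ix_ix_i^T)$. Both kinds of set thus obey the promise, and their values of the LML differ by at least $n/(2b)>2\epsilon n$.

A full set can be made deficient by one change in any of $t$ positions. A deficient set can be made full by one change in any of $n-t+1$ positions. In both directions, the position determines the change. In this situation Ambainis's adversary theorem [18] gives the lower bound $\Omega(\sqrt{t(n-t+1)})$. ∎

For the penalty alone we use moment matching. Square-root bounds for related problems at coarse precision are due to Bun, Kothari and Thaler [19], and Kayal, Magniez, Sen and Szabó [20] derive such bounds from matched moments. To obtain the dependence on $\epsilon$, we need two fixed lists of multiplicities, so that the penalty takes just two values on each block of data.

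*Proof of Theorem 3(b).* Let $f(t)=\log(1+t/\sigma^2)$ and $p=\lceil\log_2n\rceil+12$. We first find lists $\mathbf a,\mathbf b$ of nonnegative integers, of a common length $s$, such that

$$
\sum_ja_j^l=\sum_jb_j^l\quad(1\le l<p),\qquad
A:=\sum_ja_j\le64p^9,\qquad
\Big|\sum_j\big[f(b_j)-f(a_j)\big]\Big|\ge1. \tag{8}
$$

We begin with the pigeonhole argument for the Prouhet–Tarry–Escott problem. Let $U=p^3$. For subsets of $\{0,\dots,U-1\}$, the vector of power sums of orders $0,\dots,p-1$ takes at most $(2U)^{p^2}<2^U$ values. So two distinct subsets share it. Remove their intersection and translate the least remaining element to $0$. Both operations preserve equality of the power sums.

Multiply all elements by an integer $\ell\ge U$, and let $\mathbf a$ be the list that contains $0$. For $t\ge1$, $f(\ell t)$ exceeds $\log\ell+\log(t/\sigma^2)$ by an amount in $[0,1/\ell]$. The list $\mathbf b$ has one more nonzero entry than $\mathbf a$, and $s\le U$. So the last sum in (8) equals $\log\ell$, plus a term independent of $\ell$, plus an error of modulus at most $1$. Since $\log64>4$, one of $\ell=U$ and $\ell=64U$ gives (8).

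Let $\Delta=\epsilon n$ and $r=\lceil3\Delta\rceil$. A *block* is a string of length $m=2rA$ over a blank symbol and $r$ groups of $s$ symbols. For small enough $c$ we have $m\le n$. A block has type $\mathbf a$ if the multiplicities in every group are a rearrangement of $\mathbf a$, and type $\mathbf b$ is defined in the same way. We claim that finding the type takes more than $\sqrt{r/8}$ queries.

Suppose that an algorithm makes $q\le\sqrt{r/8}$ queries. Its acceptance probability is a polynomial of degree at most $2q$ in the indicators that a given position holds a given symbol [21]. Average it over permutations of the positions. Each monomial becomes a constant times a product of falling factorials of the multiplicities, with no increase in degree. Eliminate the number of blanks using the total $m$, and average over permutations of the symbols within each group.

Fix every group but one to $\mathbf a$ or $\mathbf b$. This leaves a symmetric polynomial $\rho$ in the multiplicities of the remaining group. Put

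$$
\chi(t)=\rho(t\mathbf a)-\rho(t\mathbf b).
$$

For integers $0\le t\le r$ both arguments describe valid strings, so $|\chi(t)|\le1$. Each homogeneous part of $\rho$ of degree below $p$ is a polynomial in the power sums of order below $p$. By (8), $\chi$ therefore vanishes to order $p$ at $0$.

Markov's inequality on $[0,r]$ shows that differentiation multiplies the supremum norm of a polynomial of degree at most $2q$ by at most $8q^2/r\le1$. Every point is within $1/2$ of an integer, so $\|\chi\|_\infty\le1+\|\chi\|_\infty/2$. It follows that $\|\chi^{(p)}\|_\infty\le\|\chi\|_\infty\le2$, and Taylor's theorem gives $|\chi(1)|\le2/p!$. Changing the groups from $\mathbf a$ to $\mathbf b$ one at a time thus alters the acceptance probability by at most $2r/p!<1/3$. This proves the claim.

Now take $\lfloor n/m\rfloor$ independent blocks. Quantum query complexity is multiplicative, up to constants, under composition with a partial function of Boolean output [13, Theorem 1.1 and Lemma 5.2]. Parity needs linearly many queries [21]. The parity of the block types therefore needs

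$$
\Omega\Big(\frac nm\sqrt r\Big)=\Omega\Big(\frac{n}{p^9\sqrt\Delta}\Big)=\Omega\Big(\frac{\sqrt{n/\epsilon}}{\log^9n}\Big)
$$

queries.

Finally, assign a separate point of the line to each symbol of each block. Give each position a private point, used when that position is blank or outside all blocks. As these points move apart, $K$ tends to a direct sum of all-ones matrices, and $\Gamma$ tends to the sum of $f$ over their sizes. Choose the spacing so that $\Gamma$ is always within $\Delta/4$ of this limit. Both types have the same number of blanks. By (8), the limit is then an affine function of the number of type-$\mathbf b$ blocks, with slope of modulus at least $3\Delta$. An estimate of $\Gamma$ to within $\Delta$ reveals this number, and hence its parity. ∎

The same proof applies to a compactly supported stationary kernel with $k(x,x)=1$. The hard matrices then have $O(\log^6n)$ nonzero entries per row and norm $O(\log^6n)$. So the polylogarithmic runtime of [2] depends on the oracle that locates the nonzero entries: sparsity and good conditioning alone do not suffice.

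Our results do not improve the sparse case in which that oracle is supplied. They assume coherent access to the records, whose physical cost is not included in the gate counts. Compared with amplitude estimation on the feature matrix, the gain is in queries and depth. The gate count matches that method with random-access swaps, and is larger by a factor of $1/\sqrt\epsilon$ without them. We have also not shown that the factor $1/\sigma$ is necessary for the penalty term alone.

In summary, for bounded kernels with $k(x,x)\le1$, noise level $\sigma\le1$, data fit at most $2n$ and precision $\epsilon\le1/5$, the worst-case quantum query complexity of the LML per training point is $\Theta(\min\{n,\sqrt{n/\epsilon}/\sigma\})$. At fixed noise, any total error $\Delta\to\infty$ can be reached with $o(n)$ queries, whatever the sparsity, rank or spectral norm of the covariance matrix.
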